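\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}

\title{Semicircle Law and Wigner--Dyson Statistics of the Embedded
Gaussian Ensembles for $2k>m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The embedded Gaussian ensembles describe $m$ spinless Fermions in
$l\ge 2m$ levels with a random $k$--body interaction. Benet, Rupp and
Weidenm\"uller argued by supersymmetry that for $2k>m$ and
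$l\to\infty$ the average spectrum is a semicircle and the level
statistics are those of Wigner and Dyson. We prove both statements,
for orthogonal and unitary symmetry, with either $k$ and $m$ or the
ratios $k/m$ and $m/l$ held fixed. The level statistics converge at
every fixed energy inside the semicircle. We write the Hamiltonian as
a compression of $V\otimes1$, with $V$ a GOE or GUE matrix, and follow
two partial traces of the Green function along a Brownian motion. The
resulting bounds give the microscopic loop equations, whose solution
is unique by a theorem of Bourgade and Huang. No saddle--point
approximation, loop expansion or diagram counting is needed. We make
no claim about the level statistics for $2k\le m$.
\end{abstract}

\section{Introduction}
\label{int}

A Hamiltonian drawn from the GOE or GUE couples all many--body states
with independent amplitudes. A $k$--body force acting on $m>k$
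particles has far fewer parameters, and each of them enters many matrix
elements. The embedded ensembles EGOE($k$) and EGUE($k$) of Mon and
French~\cite{mon} were designed to find out how much of random--matrix
theory survives this restriction.

Benet, Rupp and Weidenm\"uller~\cite{brw} concluded that for $2k>m$
both the semicircle and the Wigner--Dyson fluctuations survive. They
diagonalized the second moment of the ensemble, used the result in a
supersymmetric integral, and examined the first correction to the
saddle point. Higher corrections were not controlled. The
diagonalization was later rederived with the recoupling theory of
$SU(l)$~\cite{plu,kot}, and Small and M\"uller~\cite{sma} confirmed the
semicircle through the eighth moment by counting diagrams. The
semicircle also falls within the general theory of Gaussian matrices
with small covariance~\cite{bbh}. For the related SYK model, a law on
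mesoscopic scales is available~\cite{ben}. We know of no earlier
rigorous proof of the statement on fluctuations for $k<m$.

Here we prove both statements in the whole range $2k>m$, treating the
two symmetry classes together. We split the $m$ particles into $k$
active ones and $m-k$ spectators. The Green function then has two
partial traces, and $2k>m$ says that the spectator space is the smaller
factor. The main observation is that the norm of the trace over the
spectators controls the error terms, including those in its own
equation of motion. Hence no hierarchy of longer and longer products
of Green functions arises. Apart from textbook facts, we use one
outside result: the theorem of Bourgade and Huang~\cite{bou} that the
microscopic loop equations determine the GOE and GUE statistics. It
does not refer to any model, and it takes the place that the known
evaluation of the zero--dimensional sigma model has in
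Ref.~\cite{brw}.

Several tools are borrowed. The commutator argument in
Section~\ref{eig} is the familiar $sl_2$ method~\cite{pro}.
Section~\ref{ave} combines integration by parts with the Poincar\'e
inequality as in Ref.~\cite{haa}. The flow along characteristics is
that of Ref.~\cite{soo}, and the Riccati equation for two Green
functions comes from work on band matrices~\cite{dub,yau}. For band
matrices the flow has also been closed at second order~\cite{fan,lai},
in Ref.~\cite{lai} by means of Schatten norms. The closest relative of
Section~\ref{flu} is the work of Guionnet, Huang and Wang~\cite{gui}.
They pass from an averaged bound on eigenvector overlaps to the loop
equations, in a tensor product whose second factor has fixed
dimension. In our problem that dimension grows as a power of the
matrix size.

Section~\ref{def} states the result and sets up the notation. The
second moment is diagonalized in Section~\ref{eig}, and the semicircle
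follows in Section~\ref{ave}. Section~\ref{bro} contains the bounds on
the Green function, from which the level statistics are derived in
Section~\ref{flu}. We comment on $2k\le m$ in Section~\ref{dil} and
conclude in Section~\ref{con}. The Appendix proves the matrix
inequalities that we use.

\section{Definitions and Main Result}
\label{def}

\subsection{The Ensembles}

Let $\cH_j$ be the Hilbert space of $j$ Fermions in $l$ levels, with
its basis of Slater determinants. We assume $1\le k\le m\le l/2$ and
put
\begin{equation}
N=\binom lm,\quad n=\binom lk,\quad d=\binom l{m-k},\quad
v=\frac dN,\quad \varepsilon=\frac dn .
\end{equation}
For $I=\{i_1<\dots<i_k\}$, let $a_I^\dagger=a_{i_1}^\dagger\cdots
a_{i_k}^\dagger$, with adjoint $a_I$. Let $(h_{IJ})$ be an $n\times n$
GOE ($\beta=1$) or GUE ($\beta=2$) matrix with $\EE\,h_{IJ}h_{I'J'}=
\delta_{IJ'}\delta_{JI'}+\delta_{\beta1}\delta_{II'}\delta_{JJ'}$. The
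normalized Hamiltonian on $\cH_m$ is
\begin{equation}
\label{ham}
H=\frac1{\sqrt{\Lambda^{(0)}}}\sum_{I,J}h_{IJ}\,a_I^\dagger a_J,
\qquad
\Lambda^{(s)}=\binom{m-s}k\binom{l-m+k-s}k .
\end{equation}
Its eigenvalues are $\lambda_1,\dots,\lambda_N$. The two limits
$l\to\infty$ of Ref.~\cite{brw} that allow $2k>m$ are
\[
\text{(A)}\ \ k\text{ and }m\text{ fixed},\qquad\quad
\text{(B)}\ \ k/m\text{ and }m/l\text{ fixed}.
\]
We write Sine$_\beta$ for the bulk limit of the eigenvalue process of
the GOE or GUE, scaled to density $1/\pi$.

\medskip\noindent
{\bf Theorem.} {\it Let $\beta\in\{1,2\}$ and $2k>m$, and take the
limit {\rm(A)} or {\rm(B)}.

{\rm(i)} The average eigenvalue distribution of $H$ converges weakly to
the semicircle $\rho(E)=\sqrt{4-E^2}/(2\pi)$ on $[-2,2]$.

{\rm(ii)} For every fixed $E\in(-2,2)$, the point process
$\{\pi\rho(E)N(\lambda_i-E)\}$ converges in distribution, in the vague
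topology, to {\rm Sine}$_\beta$. All its correlation functions converge
when integrated against continuous functions of compact support.}

\subsection{Two Partial Traces}

Since $\sum_Ia_I^\dagger a_I=\binom mk$ on $\cH_m$, the map
\[
W\psi=\binom mk^{-1/2}\sum_Ie_I\otimes a_I\psi
\]
is a real isometry from $\cH_m$ into
$\mathbb C^n\otimes\cH_{m-k}=\mathbb C^n\otimes\mathbb C^d$. We
identify $\cH_m$ with the range of $P=WW^*$ and extend operators on
$\cH_m$ by zero. Matrices $Z\in M_n$ and $c\in M_d$ act as $Z\otimes1$
and $1\otimes c$. Their matrix units are $e_{IJ}$ and $e_{\mu\nu}$.
From $v=\binom mk/\binom{l-m+k}k$ we obtain
\begin{equation}
H=PVP,\qquad V=\sqrt v\,h=\sum_\alpha\xi_\alpha A_\alpha .
\end{equation}
The $\xi_\alpha$ are independent standard Gaussians. The $A_\alpha$
form an orthogonal basis of the real symmetric or of the Hermitean
$n\times n$ matrices, with $\tr A_\alpha^2=2v/\beta$.

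For $X=\sum X_{\mu\nu}\otimes e_{\mu\nu}$ with blocks
$X_{\mu\nu}\in M_n$, we define
\begin{equation}
\cS(X)=v\tr_nX\in M_d,\qquad \cK(X)=v\tr_dX\in M_n,\qquad
(X^\Gamma)_{\mu\nu}=X_{\nu\mu}.
\end{equation}
The subscript names the factor that is traced out. We also write
$\langle X\rangle=N^{-1}\tr X=d^{-1}\tr\cS(X)$. The operator
$\sum_Ia_Ia_I^\dagger$ is scalar on $\cH_{m-k}$, and
$\tr(a_Ia_J^\dagger)$ is a constant times $\delta_{IJ}$. So both
partial traces of $P$ are scalar, and $\tr P=N$ gives
\begin{equation}
\label{flat}
\cS(P)=1,\qquad \cK(P)=\varepsilon .
\end{equation}
We have $v\sum_{I,J}e_{IJ}Xe_{JI}=\cS(X)$, and the contraction rules of
the GOE and GUE read
\begin{align}
\label{con1}
\sum_\alpha A_\alpha XA_\alpha&=\cS(X)+\delta_{\beta1}v(X^T)^\Gamma,\\
\label{con2}
\sum_\alpha\tr(A_\alpha X)\tr(A_\alpha Y)&=\frac2\beta
\tr\big(\cK(X)\tr_dY\big).
\end{align}
In Eq.~(\ref{con2}), $X$ is assumed symmetric if $\beta=1$.

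\subsection{Norms}

We use the operator norm $\|X\|$, the Schatten norms
$\|X\|_p=(\tr|X|^p)^{1/p}$ with $|X|=(X^*X)^{1/2}$, and
$\tn X_p=(\EE\tr|X|^p)^{1/p}$. A linear map $\cL$ between matrix spaces
is regarded as an operator for the Hilbert--Schmidt product. This
defines its trace, its Schatten norms and
$\|\cL\|=\|\cL\|_{2\to2}$. Let $\cL^t$ be its transpose for the pairing
$\tr XY$. The Riesz--Thorin theorem for Schatten classes gives, for
$p\ge2$,
\begin{equation}
\label{rt}
\|\cL\|^2\le\|\cL\|_{\infty\to\infty}\|\cL^t\|_{\infty\to\infty},
\qquad
\|\cL\|_{p\to p}\le\|\cL\|^{2/p}\|\cL\|_{\infty\to\infty}^{1-2/p}.
\end{equation}
The following relations are verified in the Appendix:
\begin{align}
\label{cs}
\|\cS(XY)\|^2&\le\|\cS(XX^*)\|\,\|\cS(Y^*Y)\|
\quad\text{(likewise for $\cK$)},\\
\label{pt}
v^2\|(XY)^\Gamma\|^2&\le\|\cK(XX^*)\|\,\|\cK(Y^*Y)\|,\\
\label{sq}
\sum_{I,J}\|\cS(Xe_{IJ}Y)\|_2^2&=v^2\|Y^\Gamma X^\Gamma\|_2^2 .
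\end{align}
For a normal matrix $G$, the polar decomposition and (\ref{pt}) give
the first of the bounds
\begin{equation}
\label{key}
v\|G^\Gamma\|\le\|\cK(|G|)\|,\qquad
\sum_{I,J}\|\cS(Xe_{IJ}G)\|_2^2\le\|\cK(|G|)\|^2\|X\|_2^2 .
\end{equation}
The second follows from Eq.~(\ref{sq}), and it holds equally for
$\cS(Ge_{IJ}X)$. These two bounds are the reason why $\cK(|G|)$
controls the error terms.

\section{Eigenvalues of the Second Moment}
\label{eig}

The second moment of the unitary ensemble is the map
$\cA(X)=\EE\,HXH=P\cS(X)P$ on operators of $\cH_m$. We use the same map
$\cA(X)=P\cS(X)P$ for $\beta=1$. The mutually adjoint maps
$\cU X=\sum_ia_i^\dagger Xa_i$ and $\cD X=\sum_ia_iXa_i^\dagger$ raise
and lower the particle number of $X$, and
$\cA=\cU^k\cD^k/(k!^2\Lambda^{(0)})$. The anticommutation relations
give
\begin{equation}
\label{sl2}
\cD\cU-\cU\cD=l-2j\qquad\text{on operators of }\cH_j .
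\end{equation}
Thus $\cU$ is injective for $j<m$. We split off $\ker\cD$ at each
particle number. The operators on $\cH_m$ then form the direct sum,
over $0\le s\le m$, of the spaces
\[
\{\cU^{m-s}Y:\ Y\text{ acts on }\cH_s,\ \cD Y=0\},
\]
of dimension $\binom ls^2-\binom l{s-1}^2$. For such $Y$,
Eq.~(\ref{sl2}) gives $\cD\cU^pY=p(l-2s-p+1)\cU^{p-1}Y$ by induction on
$p$. Applying this $k$ times shows that $\cA$ acts on the $s$th space
as the number
\begin{equation}
\label{ev}
\Lambda^{(s)}/\Lambda^{(0)}\le(1-k/m)^s ,
\end{equation}
which vanishes for $s>m-k$. This is the eigenvector expansion of
Ref.~\cite{brw}.

The self--adjoint map $\cT c=\cS(PcP)$ on $M_d$ is composed of the same
two maps as $\cA$, in the opposite order. It therefore has the same
non--zero eigenvalues. For $2k>m$ we conclude that
\begin{equation}
\label{gap}
\cT1=1,\qquad 0\le\cT\le\tfrac12\ \text{ on traceless matrices}.
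\end{equation}
We denote the projection of $M_d$ onto the traceless matrices by $\Pi$.

\section{Shape of the Average Spectrum}
\label{ave}

Let $G=G(z)=(H-z)^{-1}$ and $g=\langle G\rangle$. With
$\partial_\alpha=\partial/\partial\xi_\alpha$, we have
$\partial_\alpha G=-GA_\alpha G$ and $1+zg=\langle VG\rangle$. Let $F$
be a polynomial in traces of Green functions. Gaussian integration by
parts and Eq.~(\ref{con1}) give
\begin{equation}
\label{ibp}
\EE\Big[\big(1+zg+\langle\cS(G)G\rangle+\delta_{\beta1}v\langle
G^\Gamma G\rangle\big)F\Big]
=\EE\sum_\alpha\langle A_\alpha G\rangle\,\partial_\alpha F .
\end{equation}

By Eq.~(\ref{flat}), $v\|PZP\|_2^2\le\varepsilon\|Z\|_2^2$ for
$Z\in M_n$. By duality, $v\|\tr_dX\|_2^2\le\varepsilon\|X\|_2^2$
whenever $X=PXP$. For an operator $Y$ on $\cH_m$ with
$\langle Y^*Y\rangle=1$, the Gaussian Poincar\'e inequality now yields
\begin{equation}
\label{var}
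\operatorname{Var}\langle YG\rangle\le
\EE\sum_\alpha|\langle A_\alpha GYG\rangle|^2
\le\frac{2\varepsilon}{N|\im z|^4}.
\end{equation}

The ensemble is invariant under sign changes and permutations of the
levels. Hence $\EE G=\bar gP$ with $\bar g=\EE g$. With
$\tilde G=G-\EE G$, it follows that
$\EE\langle\cS(G)G\rangle=\bar g^2+\EE\langle\cA(\tilde G)\tilde
G\rangle$. We expand $\tilde G$ in Hermitean eigenvectors of $\cA$. We
use (\ref{var}) for the $\binom ls^2$ eigenvectors with labels up to
$s$, and $\|\tilde G\|\le2/|\im z|$ for the rest. Eq.~(\ref{ibp}) with
$F=1$ becomes
\begin{equation}
|1+z\bar g+\bar g^2|\le C_z\bigg[\binom ls^2\frac\varepsilon N
+\frac{\Lambda^{(s+1)}}{\Lambda^{(0)}}+v\bigg].
\end{equation}
In both limits $v\to0$. In the limit (A) we take $s=m-k$. The second
term is then zero and the first is $O(l^{2(m-2k)})$. In the limit (B),
$\varepsilon/N\le1/n$ is exponentially small, and we let first $l$ and
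then $s$ tend to infinity, using (\ref{ev}). So for $\im z>0$,
$\bar g(z)$ tends to the root of $1+zg+g^2=0$ in the upper half plane,
which is the Stieltjes transform of $\rho$. This proves part (i). In
the limit (B) the argument does not even require $2k>m$.

\section{Brownian--Motion Approach}
\label{bro}

For $k=m$ the ensemble is the GOE or GUE itself. From now on we assume
$m/2<k<m$ and fix $E\in(-2,2)$. For every sufficiently small
$\gamma>0$ and all large $l$,
\begin{equation}
\label{small}
\varepsilon\le b^{12},\qquad N\varepsilon\ge b^{-12},\qquad
\text{where }b=N^{-\gamma}.
\end{equation}
Indeed, in both limits $\ln d/\ln N$ and $\ln n/\ln N$ converge to
numbers in $(0,1)$, the first strictly smaller than the second.

We write $X\prec a$ if $(\EE|X|^p)^{1/p}\le C_{p,\delta}N^\delta a$ for
all $p\ge1$ and $\delta>0$, uniformly in the time and energy variables
under consideration. Then $|X|\le N^\delta a$ with \emph{overwhelming
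probability}, that is, outside an event of probability $O(N^{-D})$ for
every $D$. Our Green functions have norm $O(N)$, so such events can be
ignored in all moments below. Constants may depend on $E$ and $\gamma$.

Put $\eta_*=1/(Nb^4)$ and $\varphi(\eta)=\varepsilon+1/(N\eta)$, so that
$\varphi\le2b^4$ for $\eta\ge\eta_*$. The main task of this Section is
to prove
\begin{equation}
\label{law}
\|\cS(|G(E+\ii\eta)|)\|\prec1,\qquad
\|\cK(|G(E+\ii\eta)|)\|\prec\varphi(\eta)
\end{equation}
for $\eta_*\le\eta\le1$. For $\eta\ge1/2$ this follows from
Eq.~(\ref{flat}). We assume it for $\eta\ge\eta_0$ and prove it for
$\eta\ge\eta_1=\max(b\eta_0,\eta_*)$. A bounded number of such steps
reaches $\eta_*$.

\subsection{The Flow}

We let the $\xi_\alpha$ be standard Brownian motions starting at zero.
Then $H_t=PV_tP$ has the law of $\sqrt t\,H$. We put
\begin{equation}
\tau=\frac{-E+\ii\sqrt{4-E^2}}2,\quad \eta=1-t,\quad z_t=E+\eta\tau,
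\quad G_t=(H_t-z_t)^{-1}.
\end{equation}
In this Section $G$ stands for $G_t$, $\varphi$ stands for
$\varphi(\eta)$, and $t\le t_1=1-\eta_1$. Since $E+\tau=-1/\tau$, we
have $G_0=\tau P$. It\^o's formula and Eq.~(\ref{con1}) give
\begin{equation}
\label{flow}
dG=-G\,dV\,G+G\Theta G\,dt,\qquad
\Theta=\theta+\delta_{\beta1}vG^\Gamma,\qquad\theta=\cS(G)-\tau .
\end{equation}
We often use the Ward identity
\begin{equation}
\label{ward}
GG^*=G^*G=\frac{\im G}{\eta\im\tau}\le\frac{C|G|}\eta .
\end{equation}

For $t\ge1/2$, the numbers $|\sqrt t\,x-z_t|$ and $|x-E-\ii\eta|$ are
comparable, uniformly in real $x$. Bounds on the partial traces of
$|G_t|$ or $\im G_t$ are thus equivalent to the same bounds for
$G(E+\ii\eta)$. For $t\le1/2$ we simply have $|G_t|\le CP$. Moreover,
$|G(E+\ii\eta)|\le b^{-1}|G(E+\ii\eta_0)|$ for
$\eta_1\le\eta\le\eta_0$. The induction hypothesis therefore implies
\begin{equation}
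\label{apr}
\|\cS(|G|)\|\prec1/b,\qquad\|\cK(|G|)\|\prec\varphi/b\qquad(t\le t_1).
\end{equation}
We must remove the factors $1/b$.

Along with $G$, we follow the two maps on $M_d$ given by
\[
T^\pm c=\cS(GcG^\pm),\qquad G^+=G,\quad G^-=G^* .
\]
They start at $T_0^+=\tau^2\cT$ and $T_0^-=\cT$. With the same
convention for $\Theta^\pm$, the drift of $T^\pm c$ is
\begin{equation}
\label{drift}
(T^\pm)^2c+\cS\Big(G\Theta GcG^\pm+GcG^\pm\Theta^\pm G^\pm
+\delta_{\beta1}vG\big((GcG^\pm)^T\big)^\Gamma G^\pm\Big).
\end{equation}

\subsection{Martingale Terms}

Consider a matrix martingale $M_t=\int_0^t\cL(dV)$, where $\cL$ is
adapted, bounded and complex linear on $M_n$. Its two \emph{variances}
are
\[
Q=v\sum_{I,J}\cL(e_{IJ})^*\cL(e_{IJ}),\qquad
Q'=v\sum_{I,J}\cL(e_{IJ})\cL(e_{IJ})^* .
\]
For every positive integer $p$, the Appendix shows that
\begin{equation}
\label{bdg}
\tn{M_t}_{2p}^2\le4p\int_0^t\big(\tn Q_p+\tn{Q'}_p\big)\,dt' .
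\end{equation}
Our matrices have dimension at most $N^2$, so
$\|X\|\le\|X\|_p\le N^{2/p}\|X\|$. Taking $p$ large and using Doob's
inequality, we see that $\|Q\|,\|Q'\|\prec a(t)$ implies
$\sup_{t'\le t}\|M_{t'}\|^2\prec\int_0^ta$.

Let $M^0$ and $M^\pm$ be the martingale parts of $\theta$ and $T^\pm$.
For $M^0$ and a unit vector $x\in\mathbb C^d$, the bounds (\ref{key})
and (\ref{apr}) give
\[
x^*Q'x=v\sum_{I,J}\|\cS(xx^*Ge_{IJ}G)\|_2^2
\le\|\cK(|G|)\|^2\|\cS(GG^*)\|\prec b^5/\eta ,
\]
and the same holds for $Q$. For $M^\pm$, let $\|c\|_2=1$. Both
$\cL(e_{IJ})c$ and $\cL(e_{IJ})^tc$ consist of two terms of the form
$\cS(Xe_{IJ}Y)$. In each, one of $X,Y$ is $G$ or $G^*$, and the other
is $c$ between two such factors. Hence (\ref{key}) gives
\[
\|Q\|,\|Q'\|\le4\|\cK(|G|)\|^2\|G\|^2\|\cS(GG^*)\|\prec b^5/\eta^3 .
\]
With overwhelming probability we therefore have, for all $t\le t_1$
simultaneously,
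\begin{equation}
\label{good}
\|M^0\|\le b^2,\qquad\|M^\pm\|\le b/\eta,\qquad\|\cK(|G|)\|\le b^2 .
\end{equation}
For the second bound we apply the maximal inequality at dyadic values
of $\eta$. For the third we apply (\ref{apr}) on a polynomially fine
grid of times and use the modulus of continuity of Brownian motion.

\subsection{The Riccati Equation}
\label{ric}

We argue path by path on the event (\ref{good}). Let $t_2$ be the first
time at which $\|\theta\|=b$, or $t_1$ if there is none. For $t\le t_2$
the relations (\ref{key}) and (\ref{ward}) give
\begin{equation}
\label{w2}
\|\Theta\|\le2b,\qquad\|\eta\,\cS(GG^*)-1\|\le Cb .
\end{equation}

Write $G=U|G|$ and $Bc=\sqrt v\,|G|^{1/2}c|G|^{1/2}$. Then
$T^\pm c=B^*\big(U(Bc)U^\pm\big)$. Since
$\|Bc\|_2^2\le v\|Gc\|_2\|cG\|_2$, we have
$\|B\|^2\le\|\cS(GG^*)\|\le C/\eta$. The drift (\ref{drift}) takes the
form
\begin{equation}
\label{err}
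(T^\pm)^2+B^*\cE^\pm B,\qquad\|\cE^\pm\|\le Cb/\eta .
\end{equation}
Indeed, up to factors $U,U^*$ and a transposition, $\cE^\pm$ has three
terms. Two are multiplications by $|G|^{1/2}\Theta|G|^{1/2}$ or its
adjoint. The third, present for $\beta=1$, is
$X\mapsto v|G|^{1/2}(|G|^{1/2}X|G|^{1/2})^\Gamma|G|^{1/2}$. This map is
its own transpose, so by (\ref{pt}) and (\ref{rt}) its norm is at most
$\|G\|\,\|\cK(|G|)\|$.

Both $T^-$ and its adjoint send $1$ to $\cS(GG^*)$. By (\ref{w2}),
\[
T^-=\eta^{-1}(1-\Pi)+\Pi T^-\Pi+O(b/\eta),
\]
and $\Pi(T^-)^2\Pi=(\Pi T^-\Pi)^2+O(b^2/\eta^2)$. Consequently each of
$X=T^+$ and $X=\Pi T^-\Pi$ obeys
\begin{equation}
X_t=X_0+\int_0^tX^2\,dt'+O(b/\eta).
\end{equation}
Without the error term, the solution is $\bar X_t=X_0(1-tX_0)^{-1}$. It
is bounded for $t\le1$. In fact, by (\ref{gap}), $X_0$ is normal with
spectrum in $\tau^2[0,1]$ or in $[0,1/2]$, and $|\tau|=1$,
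$\tau^2\ne1$. The difference $y=\|X-\bar X\|$ starts at zero and
satisfies
\[
y_t\le Cb/\eta+\int_0^t(Cy+y^2)\,dt' .
\]
As long as $y\le\sqrt b/\eta$, Gronwall's inequality improves this bound
to $y\le C'b/\eta$. By continuity the improved bound holds up to $t_2$.

Thus the maps $R^+=T^+$ and $R^-=T^--\eta^{-1}(1-\Pi)$ have norm at most
$C(\eta+b)/\eta$. By (\ref{cs}) and (\ref{w2}), their
$\infty\to\infty$ norms are at most $C/\eta$. Both bounds persist after
tensoring with the identity map of $M_d$; for the second, apply
(\ref{cs}) with $G\otimes1$ in place of $G$. Interpolation gives, for
each fixed $p\ge2$,
\begin{equation}
\label{kap}
\|R^\pm\otimes\id\|_{p\to p}\le\kappa_p:=\frac{C(\eta+b)^{2/p}}\eta,
\qquad\int_0^{t_1}\kappa_p\,dt\le C_p .
\end{equation}

The drift of $\theta$ is
$T^+\theta+\delta_{\beta1}v\cS(GG^\Gamma G)$, and the last term has norm
at most $Cb^2/\eta$. Since $\theta_0=0$, Gronwall's inequality and
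(\ref{kap}) give $\|\theta\|_p\le C_pN^{1/p}b^2\ln N$. For $p>1/\gamma$
and large $l$ this is less than $b$. Hence $t_2=t_1$, and all bounds of
this Subsection hold up to time $t_1$. In particular,
\begin{equation}
\label{loc}
\|\cS(G_t)-\tau\|\prec b .
\end{equation}

\subsection{Closing the Induction}

It remains to bound $\cK(G)$. Its variances involve the map
\[
\Phi_X:M_d\to M_n,\qquad
\Phi_Xc=\cK(cX)=v\sum_{\mu,\nu}c_{\mu\nu}X_{\nu\mu},
\]
at $X=G$. We first show that
\begin{equation}
\label{phi}
\|\Phi_G\|^2\prec\varphi .
\end{equation}
The transpose of $\Phi_X$ is $Z\mapsto\cS(ZX)$. For $Y\ge0$ we have
$\cK(cYc^*)\le\|c\|^2\cK(Y)$ and $\cS(ZYZ^*)\le\|Z\|^2\cS(Y)$. So
(\ref{cs}) and (\ref{rt}) bound the initial value and the drift of
$\Phi_G$:
\[
\|\Phi_P\|^2\le\varepsilon,\qquad
\|\Phi_{G\Theta G}\|^2\le\|\Theta\|^2\|\cK(GG^*)\|\,\|\cS(GG^*)\|
\prec\varphi/\eta^2 .
\]
One variance of the martingale part is covered by (\ref{key}):
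\[
\|Q'\|=\sup_{\|Z\|_2=1}v\sum_{I,J}\|\cS(ZGe_{IJ}G)\|_2^2
\le\|\cK(|G|)\|^2\|\cK(GG^*)\|\prec\varphi/\eta .
\]
For the other, note that $\Phi_X^*\Phi_X$ is the Gram matrix of the
blocks $vX_{\mu\nu}$. Up to a transposition and a fixed relabelling of
the basis, it equals
\[
\Xi(X)=v\sum_{\mu,\nu}\cS(Xe_{\mu\nu}X^*)\otimes e_{\mu\nu}.
\]
Because $v\sum e_{IJ}Xe_{JI}=\cS(X)$, the variance $Q$ corresponds in
the same way to
\begin{align*}
v\sum_{I,J}\Xi(Ge_{IJ}G)&=(T^-\otimes\id)\,\Xi(G)\\
&=\frac{1\otimes\cS(G^*G)^T}{N\eta}+(R^-\otimes\id)\,\Xi(G).
\end{align*}
On the event (\ref{good}), the bounds (\ref{w2}) and (\ref{kap}) now
give $\|Q\|_p\le CN^{2/p}\varphi/\eta+\kappa_p\|\Phi_G\|_{2p}^2$. We
insert these estimates in (\ref{bdg}) and use that $\varphi$ increases
with $t$. The result is
\begin{equation}
\tn{\Phi_{G_t}}_{2p}^2\le C_pN^{3/p}\varphi
+C_p\int_0^t\kappa_p\,\tn{\Phi_G}_{2p}^2\,dt' .
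\end{equation}
By Gronwall's inequality the left--hand side is at most
$C_p'N^{3/p}\varphi$. As $p$ is arbitrary, (\ref{phi}) follows.

We turn to $\cK(G)$. It starts at $\tau\varepsilon$, and its drift has
norm at most $\|\Theta\|\,\|\cK(GG^*)\|\prec\varphi/\eta$. For a unit
vector $x\in\mathbb C^n$, define $c_I\in M_d$ by
$(c_I)_{\mu\nu}=x^*G_{\mu\nu}e_I$. Then $x^*\cK(Ge_{IJ}G)$ is row $J$
of $\Phi_Gc_I$. The martingale part of $\cK(G)$ therefore has
\[
x^*Q'x=v\sum_I\|\Phi_Gc_I\|_2^2\le\|\Phi_G\|^2\,x^*\cK(GG^*)x
\le\frac C\eta\|\Phi_G\|^2\|\cK(G)\|,
\]
where the last step uses Eq.~(\ref{ward}). The same argument with
columns bounds $Q$. By (\ref{phi}) and (\ref{bdg}), a bound
$\|\cK(G)\|\prec N^\delta\varphi$ on $[0,t_1]$, with $\delta>0$,
improves itself to $\|\cK(G)\|\prec N^{\delta/2}\varphi$. It holds with
$\delta=\gamma$ by (\ref{cs}) and (\ref{apr}). Iteration gives
$\|\cK(G)\|\prec\varphi$.

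Together with (\ref{loc}), this proves (\ref{law}) for $\eta\ge\eta_1$
with $\im G$ in place of $|G|$. The elementary inequality
\[
|G(E+\ii\eta)|\le CP+C\sum_{j\ge0:\ 2^j\eta\le1/2}\im G(E+\ii2^j\eta)
\]
has $O(\ln N)$ terms and restores $|G|$. The induction is complete. In
particular, Section~\ref{ric} applies for all $\eta\ge\eta_*$. Lowering
$\eta$ from $\eta_*$ to $1/N$ increases $|G|$ by at most $N^{4\gamma}$,
and $\gamma$ can be taken arbitrarily small. Hence (\ref{law}) holds for
all $1/N\le\eta\le1$.

\subsection{Trace of the Two--Point Maps}

We need one further consequence of the flow. From (\ref{law}),
\[
\|T^\pm\|_1\le\|B\|_2^2=v\big\|\tr_d|G|\big\|_2^2
\le N\|\cK(|G|)\|\,\|\cS(|G|)\|\prec N\varphi .
\]
On the event (\ref{good}) we have $\|\Pi T^\pm\|\le C(1+b/\eta)$. By
(\ref{err}), the drift of $\tr(\Pi T^\pm)$ is therefore
$\prec(1+b/\eta)N\varphi$. The initial value has modulus at most
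$\tr\cT=N\varepsilon$, and the martingale part has mean zero.
Integrating over time and using $N\varepsilon\ge1$, we find
\begin{equation}
\label{trT}
|\EE\tr(\Pi T_t^\pm)|\prec N\varepsilon+b/\eta\qquad(\eta\ge\eta_*).
\end{equation}
Only (\ref{law}), (\ref{loc}) and (\ref{trT}) are used in what follows.

\section{Spectral Fluctuations}
\label{flu}

\subsection{Eigenvector Overlaps}

We return to $H$, with orthonormal eigenvectors $u_i$, chosen real for
$\beta=1$. We put
\[
x_i=N(\lambda_i-E),\quad\omega_i=\frac1{|x_i+\ii|},\quad
r_{ij}=\tr_n(u_ju_i^*),\quad q_{ij}=d\,\|\Pi r_{ij}\|_2^2 .
\]
Then $q_{ij}=q_{ji}$ and $\tr r_{ij}=\delta_{ij}$. Writing out
components shows that
$\tr\big(\tr_d(u_iu_i^*)\tr_d(u_ju_j^*)\big)=\|r_{ij}\|_2^2$. For
functions $X,Y$ of $H$ with eigenvalues $X_i,Y_i$, this gives
\begin{equation}
\label{ov}
\tr\big(\cK(X)\tr_dY\big)=\frac1N\sum_{i,j}(\delta_{ij}+q_{ij})X_iY_j .
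\end{equation}
Let $w$ range over a compact subset of $\mathbb C\setminus\mathbb R$.
We shall see that Eq.~(\ref{ibp}) differs from its GOE or GUE
counterpart by terms of the size
\[
\Delta=\sum_{i,j}q_{ij}\omega_i\omega_j
+\frac1d\big\|\Pi\cS(G(E+w/N))\big\|_2^2 .
\]
We claim that
\begin{equation}
\label{del}
\Delta\prec1,\qquad\EE\Delta\prec b .
\end{equation}

Consider first the levels in a window of size $L=b^{-5}$. We realize
$G_t$ as $(\sqrt t\,H-z_t)^{-1}$, with eigenvalues $G_i$. Then
$\tr(\Pi T^\pm)=N^{-1}\sum q_{ij}G_iG_j^\pm$, and so
\[
\operatorname{Re}\tr(\Pi T^--\Pi T^+)=\frac2N\sum_{i,j}q_{ij}\im G_i\im
G_j .
\]
All terms are non--negative. For $\eta=L/N$ and $|x_i|\le2L$ we have
$\im G_i\ge1/(C\eta)$. Hence (\ref{trT}) implies
\begin{equation}
\label{win}
\EE\sum_{|x_i|,|x_j|\le2L}q_{ij}\prec L^2\varepsilon+Lb\le2Lb .
\end{equation}

This is an average over the window. To reach the fixed energy $E$, we
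use the fluctuation of the center of the spectrum. The scalar
$n^{-1}\sum_IV_{II}$ is Gaussian and independent of the traceless part
of $V$. It leaves the eigenvectors unchanged and shifts all $x_i$ by a
common amount of variance at least $N\varepsilon$. A further shift by
$|y|\le L$ thus changes the joint law of the $x_i$ and $q_{ij}$ by at
most $L/\sqrt{N\varepsilon}\le b$ in total variation. With
\[
\Omega(y)=\sum_{|x_i-y|,|x_j-y|\le L}\frac{q_{ij}}{|x_i-y+\ii|},
\]
we conclude from (\ref{win}) that
\begin{equation}
\label{ome}
\EE\min\{1,\Omega(0)\}\le b+\frac1{2L}\int_{-L}^L\EE\,\Omega(y)\,dy
\prec b .
\end{equation}

We now bound the first term of $\Delta$. By (\ref{law}),
$\sum_i\omega_i=\langle|G(E+\ii/N)|\rangle\prec1$. For $1\le y\le L$,
Eq.~(\ref{ov}) gives
\[
\sum_{i,j}\frac{q_{ij}\omega_j}{|x_i+\ii y|}\le
\|\cK(|G(E+\ii y/N)|)\|\sum_j\omega_j\prec\varepsilon+\frac1y .
\]
The case $y=1$ shows that the first term is $\prec1$. The case $y=L$
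shows that the pairs with $|x_i|>L$ or $|x_j|>L$ contribute $\prec b$.
The remaining pairs contribute at most $\Omega(0)$.

The second term of $\Delta$ is $\prec1$ by (\ref{cs}) and (\ref{law}).
For a better bound, define $w_*$ by $E+w_*/N=z_t/\sqrt t$ at
$\eta=\eta_*$. Both $|w_*|$ and $\im w_*$ are of order $b^{-4}$, and
(\ref{loc}) gives $\|\Pi\cS(G(E+w_*/N))\|\prec b$. In the difference
\[
G(E+w/N)-G(E+w_*/N)=N\sum_i\frac{w-w_*}{(x_i-w)(x_i-w_*)}\,u_iu_i^*
\]
the fraction is $O(\omega_i)$ for all $i$, and $O(b\omega_i)$ for
$|x_i|>L$. The part with $|x_i|>L$ thus has modulus at most
$Cb|G(E+\ii/N)|$, and its image under $\cS$ has norm $\prec b$. For the
other part we use
$d^{-1/2}\|\Pi\cS(u_iu_i^*)\|_2=\sqrt{q_{ii}}/N$ and
\[
\Big(\sum_{|x_i|\le L}\omega_i\sqrt{q_{ii}}\Big)^2\le
\Omega(0)\sum_i\omega_i .
\]

Altogether, $\Delta\prec1$, and for each $\delta>0$ we have
$\Delta\le N^\delta\min\{1,b+\Omega(0)\}$ with overwhelming probability.
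With (\ref{ome}), this proves (\ref{del}).

\subsection{Loop Equations}

We use the following special case of Theorem 1.9 of Ref.~\cite{bou}.
{\it Let $\beta\in\{1,2\}$ and $s_N(w)=a+\sum_{i=1}^N(y_i-w)^{-1}$,
with a real constant $a$ and random real points $y_i$ depending on $N$.
Suppose that for every $p\ge1$, uniformly for $w_1,\dots,w_p$ in
compact subsets of $\mathbb C\setminus\mathbb R$,
\begin{align}
\label{loop}
&\EE\Big[\big(s_N(w_1)^2+1+\delta_{\beta1}s_N'(w_1)\big)
\prod_{j=2}^ps_N(w_j)\Big]\nonumber\\
&\qquad+\frac2\beta\sum_{j=2}^p\EE\Big[\partial_{w_j}
\frac{s_N(w_1)-s_N(w_j)}{w_1-w_j}\prod_{j'\ne1,j}s_N(w_{j'})\Big]
\longrightarrow0 .
\end{align}
Then $\{y_i\}$ converges in distribution to {\rm Sine}$_\beta$ in the
vague topology.}

Let $G_{(j)}=G(E+w_j/N)$ and $g_j=\langle G_{(j)}\rangle=\sum_i
(x_i-w_j)^{-1}$. We apply Eq.~(\ref{ibp}) with $G=G_{(1)}$ and
$F=\prod_{j\ge2}(g_j+E/2)$. With $\Delta$ taken at $w=w_1$, the three
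terms that depend on the eigenvectors are
\begin{align*}
\langle\cS(G)G\rangle&=d^{-1}\tr\cS(G)^2=g_1^2+O(\Delta),\\
v\langle G^\Gamma G\rangle&=\sum_{i,i'}
\frac{d\tr(r_{ii'}^2)}{(x_i-w_1)(x_{i'}-w_1)}
=\sum_i\frac1{(x_i-w_1)^2}+O(\Delta),\\
\sum_\alpha\langle A_\alpha G\rangle\,\partial_\alpha g_j&=
-\frac2\beta\sum_i\frac1{(x_i-w_1)(x_i-w_j)^2}+O(\Delta).
\end{align*}
The second line is needed only for $\beta=1$. It uses the reality of
the $u_i$ and $|d\tr(r_{ii'}^2)-\delta_{ii'}|\le q_{ii'}$. The third
follows from $\partial_\alpha g_j=-\langle A_\alpha G_{(j)}^2\rangle$
and Eqs.~(\ref{con2}) and (\ref{ov}). The sums on the right of these
two lines are $\partial_{w_1}g_1$ and
$\partial_{w_j}[(g_1-g_j)/(w_1-w_j)]$.

Since $g_j\prec1$, the bounds (\ref{del}) show that the error terms
contribute $o(1)$ to Eq.~(\ref{ibp}). So does the term $w_1g_1/N$ in
$zg$. Finally,
\[
1+Eg_1+g_1^2=(g_1+E/2)^2+(\pi\rho(E))^2 .
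\]
We replace each $w_j$ by $w_j/(\pi\rho(E))$ and divide by
$(\pi\rho(E))^{p+1}$. This gives (\ref{loop}) with $y_i=\pi\rho(E)x_i$
and $a=E/(2\pi\rho(E))$, and hence the convergence to Sine$_\beta$.

For the correlation functions, take $p=2j+1$ in (\ref{loop}), with the
first $j$ arguments equal to $\ii$ and the others equal to $-\ii$. The
derivatives in (\ref{loop}) are then bounded by $\im s_N(\ii)$, so
\[
\EE|s_N(\ii)|^{2j+2}\le C_j\,\EE(1+|s_N(\ii)|)^{2j+1}.
\]
All moments of $s_N(\ii)$ are therefore bounded uniformly in $N$. The
number of $y_i$ in $[-y,y]$ is at most $(1+y^2)\im s_N(\ii)$. Sums of a
continuous, compactly supported test function over tuples of distinct
levels are thus uniformly integrable, and their averages converge. This
completes the proof of part (ii).

\section{The Case $2k\le m$}
\label{dil}

For $2k\le m$ we have $\varepsilon\ge1$, and Section~\ref{bro} has no
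small parameter. Ref.~\cite{brw} asserts in addition that the
statistics are Poissonian for $k\ll m\ll l$, on the ground that averages
of products of traced Green functions factorize. At fixed non--real
energies this factorization is contained in (\ref{var}), which gives
$\operatorname{Var}g(z)\le2/(n|\im z|^4)$. It holds for every $k\ge1$,
including the GOE and GUE, and so it cannot by itself decide the
statistics on the scale of the level spacing. Srednicki~\cite{sre}
re--examined the argument and concluded that the question remains open.
We neither prove nor refute the Poissonian assertion.

\section{Conclusions}
\label{con}

For $2k>m$, in the limits (A) and (B), EGOE($k$) and EGUE($k$) have the
average spectrum and the bulk level statistics of the canonical
ensembles. The proof of the second statement uses three properties of
the embedding: the partial traces of $P$ are scalar, the second moment
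has a spectral gap, and the dimensions obey (\ref{small}). The first
two follow in a few lines from the anticommutation relations. The third
accounts for the threshold $2k=m$, at which the spaces of the active
particles and of the spectators have the same dimension.

\appendix

\section{Proof of the Matrix Inequalities}

{\it Relation (\ref{cs})}: For $x,y\in\mathbb C^d$,
\[
x^*\cS(XY)y=v\sum_I\big(X^*(e_I\otimes x)\big)^*Y(e_I\otimes y).
\]
The Cauchy--Schwarz inequality gives the claim. For $\cK$, exchange the
two factors.

{\it Relation (\ref{pt})}: For $x=\sum x_\mu\otimes e_\mu$ and
$y=\sum y_\nu\otimes e_\nu$,
\[
x^*(XY)^\Gamma y=\sum_{\mu,\nu}\big(X^*(x_\mu\otimes e_\nu)\big)^*
Y(y_\nu\otimes e_\mu).
\]
Apply the Cauchy--Schwarz inequality and note that
\[
v\sum_{\mu,\nu}\|X^*(x_\mu\otimes e_\nu)\|^2=\sum_\mu
x_\mu^*\cK(XX^*)x_\mu\le\|\cK(XX^*)\|\,\|x\|^2,
\]
and similarly for $Y$.

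{\it Relation (\ref{sq})}: The $(\mu,\nu)$ entry of $\cS(Xe_{IJ}Y)$ is
\[
v\sum_\sigma(Y_{\sigma\nu}X_{\mu\sigma})_{JI}
=v\big((Y^\Gamma X^\Gamma)_{\nu\mu}\big)_{JI}.
\]
Sum the squared moduli over all four indices.

{\it Relation (\ref{bdg})}: This is an elementary form of the
non--commutative Burkholder--Gundy inequality~\cite{pis}, and the
argument is standard. Form the Hermitean martingale
\[
X=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad
dX=\sum_\alpha Y_\alpha\,d\xi_\alpha .
\]
The $A_\alpha$ are orthogonal with $\tr A_\alpha^2\le2v$, so Bessel's
inequality gives $\sum Y_\alpha^2\le2(Q'\oplus Q)$. In an eigenbasis of
$X$, Young's inequality shows that
$\tr(X^jY_\alpha X^{2p-2-j}Y_\alpha)\le\tr(X^{2p-2}Y_\alpha^2)$ for
$0\le j\le2p-2$. It\^o's formula and H\"older's inequality then give
\[
\frac{d}{dt}\tn X_{2p}^{2p}\le2p(2p-1)\,\tn X_{2p}^{2p-2}
\big(\tn Q_p+\tn{Q'}_p\big).
\]
Integration, together with $\tn M_{2p}\le\tn X_{2p}$, yields
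(\ref{bdg}).

\end{document}
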